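\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\ddsic}{\textup{\texttt{DDSIC}}}
\newcommand{\dbic}{\textup{\texttt{DBIC}}}
\newcommand{\pay}{\textup{\texttt{pay}}}
\newcommand{\enc}{\textup{\texttt{enc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Cost of Dominant Strategies in Diffusion Auction Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single-item auction with independent private valuations, every Bayesian incentive compatible auction has a dominant-strategy counterpart with the same interim allocations and payments. Bhattacharya, Dave, Dey, and Nath defined both notions of truthfulness, \dbic\ and \ddsic, for auctions on a network, where the bidders must also be willing to invite their neighbors. We ask whether the equivalence survives there. It does not, and we find the asymptotically exact size of the failure. With $n$ independent bidders, every interim individually rational \dbic\ auction has an individually rational \ddsic\ counterpart whose interim allocations and payments are smaller by a factor of $(1+o(1))\sqrt{\pi n/2}$. This factor, including its constant, is optimal in the worst case, even for i.i.d.\ bidders with any given atomless prior. For suitable i.i.d.\ priors, a factor of order $\sqrt n$ is needed even to approximate the bidders' interim utilities from below without an expected deficit on any network. The optimal revenues also differ once the seller is uncertain about the network. We compute both optima for two uniform bidders. For auctions that never pay a bidder, we give non-identical independent priors with a revenue gap of $\Omega(n^{1/5})$.
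\end{abstract}

\section{Introduction}

A seller facing bidders with independent private valuations loses nothing by insisting on dominant strategies. The revenue-optimal Bayesian auction of Myerson~\cite{myerson} can be implemented in dominant strategies, and Manelli and Vincent~\cite{mv} showed that the same holds for the interim outcome of \emph{every} Bayesian incentive compatible auction. A designer can therefore work with expected allocations and payments, and obtain the stronger incentive guarantee afterwards.

In a \emph{diffusion auction}~\cite{li17}, a bidder learns of the sale only through an invitation, and she may withhold invitations from her competitors. Bhattacharya, Dave, Dey, and Nath~\cite{bddn} developed a Myerson-style theory for this setting. They defined diffusion dominant strategy incentive compatibility (\ddsic) and its relaxation, diffusion Bayesian incentive compatibility (\dbic), in which a bidder averages over the others' valuations. They characterized the two classes by conditions of the same form, and noted that the first is contained in the second. This paper is about the converse: \emph{can every \dbic\ auction be replaced by a \ddsic\ one, and if not, how much is lost?}

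One might expect no loss. Valuations are independent and one-dimensional, a bidder's neighbors do not enter her preferences, and the classical equivalence applies to each network separately. However, a bidder moves the auction from one network to another by withholding invitations, so the replacements on different networks must be compatible. We show that this can cost a factor polynomial in the number of bidders.

\subsection{Our contributions}

Valuations are independent throughout, and there are $n$ bidders. A \emph{$\gamma$-copy} of an auction is one whose interim allocations and payments are those of the original divided by $\gamma$, on every network. The classical equivalence is the case $\gamma=1$.
\begin{enumerate}
\item Every interim individually rational \dbic\ auction has an individually rational \ddsic\ $\gamma$-copy with $\gamma\leq(1+o(1))\sqrt{\pi n/2}$ (Theorem~\ref{thm:upper}).
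\item This bound is asymptotically exact, for i.i.d.\ valuations from any atomless distribution (Theorem~\ref{thm:lower}).
\item The order $\sqrt n$ does not depend on copying exactly. For certain i.i.d.\ priors and a certain \dbic\ auction, every interim individually rational \ddsic\ auction with no expected deficit on any network leaves some types with an $O(1/\sqrt n)$ fraction of their utility (Theorem~\ref{thm:robust}).
\item Under a prior on the network, the optimal revenues differ already for two i.i.d.\ uniform bidders joined by one random edge. We find both optimal auctions (Theorem~\ref{thm:two}).
\item Among auctions that never pay a bidder, the ratio of the optimal revenues can be $\Omega(n^{1/5})$ (Theorem~\ref{thm:revenue}). This instance uses non-identical valuations and correlated edges.
\end{enumerate}
Theorems~\ref{thm:lower}, \ref{thm:robust}, and~\ref{thm:revenue} share one construction. The invitations determine a polynomial over a finite field, and the item is offered to the bidders who are its roots.

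\subsection{Related work}

Diffusion auctions go back to Li et al.~\cite{li17}. The deterministic truthful ones were characterized in~\cite{li20} and the randomized ones in~\cite{bddn}. Zhang, Zheng, and Zhao~\cite{zzz} showed, for priors with a monotone hazard rate, that a truthful auction can earn Myerson's revenue on all networks of a given size, but not on all networks at once. Their auctions never pay a bidder. Reserve prices are studied in~\cite{huang} and randomized auctions in~\cite{pdm}. We know of no earlier comparison of what \dbic\ and \ddsic\ auctions can achieve. We take the model and definitions from~\cite{bddn}, and use none of its results on referral auctions.

Gershkov et al.~\cite{ggkms} extended the equivalence of~\cite{mv} to social choice with linear utilities and independent one-dimensional types. Whitmeyer~\cite{whitmeyer} recently showed that, in finite environments, it holds universally exactly when types act through a scalar index. Revenue gaps are known for several items~\cite{yao} and for one item with correlated valuations~\cite{fllt}. Our setting has one item, independent valuations, and a scalar index, so the failure comes from the forwarding constraints alone. An invitation resembles hard evidence, since it can be withheld but not fabricated. In a class of evidence models, Ben-Porath, Dekel, and Lipman~\cite{bdl} found that robust incentives cost the principal nothing.

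Several of our tools are borrowed. The upper bound uses the easy direction of Border's theorem~\cite{border}, and equalizes the probability of serving each bidder as in Alaei~\cite{alaei}. The selection rule in the lower bounds is impartial in the sense of Holzman and Moulin~\cite{hm}, and its analysis uses interpolation as in Shamir's secret sharing~\cite{shamir}. Taking $k^2$ agents, each active with probability $1/k$, is familiar from correlation-gap examples~\cite{adsy}.

\section{Basic Problem Setup}

A seller $s$ has one item, and $N=\{1,\dots,n\}$ is the set of agents. A directed \emph{base graph} on $N\cup\{s\}$ lists the possible connections. The edges leaving $s$ are always present. Let $R_i$ be the set of out-neighbors of agent $i$ in the base graph. A \emph{network} is a profile $r=(r_i)_{i\in N}$ with $r_i\subseteq R_i$, and $N(r)$ is the set of agents reachable from $s$ in it.

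The type of agent $i$ is $(v_i,r_i)$, where the valuation $v_i$ lies in a closed interval with left endpoint $0$, possibly unbounded. She may report any valuation in this interval and any subset of $r_i$. The valuations are realizations of independent random variables $V_1,\dots,V_n$ with commonly known distributions.

\begin{definition}[Diffusion Auction]
A diffusion auction $(g,p)$ consists of measurable allocation probabilities $g_i(v,r)\geq0$, with $\sum_i g_i(v,r)\leq1$, and payments $p_i(v,r)\in\mathbb R$. They depend only on the reports of the agents in $N(r)$, and they are zero for $i\notin N(r)$.
\end{definition}

The truthful utility is $u_i(v,r)=v_ig_i(v,r)-p_i(v,r)$. The \emph{interim} allocation, payment, and utility are
\[
\alpha_i(v_i,r)=\E[g_i((v_i,V_{-i}),r)],\qquad
\pay_i(v_i,r)=\E[p_i((v_i,V_{-i}),r)],\qquad
U_i=v_i\alpha_i-\pay_i .
\]
We assume that these expectations are finite. Primes denote the same quantities for a second auction $(g',p')$.

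\section{Design Desiderata}

\begin{definition}[\ddsic\ and \dbic~\cite{bddn}]\label{def:ic}
An auction is \ddsic\ if, for all $i$, $v$, and $r$,
\begin{enumerate}
\item $u_i(v,r)\geq v_ig_i((\hat v_i,v_{-i}),r)-p_i((\hat v_i,v_{-i}),r)$ for every $\hat v_i$, and
\item $u_i(v,r)\geq u_i(v,(\hat r_i,r_{-i}))$ for every $\hat r_i\subseteq r_i$.
\end{enumerate}
It is \dbic\ if, for all $i$, $v_i$, and $r$, these inequalities hold in expectation over $v_{-i}$.
\end{definition}

By Myerson's lemma~\cite{myerson}, point~1 implies that $g_i$ is non-decreasing in $v_i$ and
\begin{equation}\label{eq:env}
u_i(v,r)=u_i((0,v_{-i}),r)+\int_0^{v_i}g_i((y,v_{-i}),r)\,dy .
\end{equation}
Under \dbic, the same statements hold for $\alpha_i$ and $U_i$.

\begin{definition}[Participation and Subsidies]
An auction is \emph{individually rational (IR)} if $u_i\geq0$ everywhere, \emph{interim individually rational (IIR)} if $U_i\geq0$ everywhere, and \emph{subsidy-free} if $p_i\geq0$ everywhere.
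\end{definition}

\begin{definition}[Copy]\label{def:copy}
For $\gamma\geq1$, the auction $(g',p')$ is a \emph{$\gamma$-copy} of $(g,p)$ if $\alpha_i'(v_i,r)=\alpha_i(v_i,r)/\gamma$ and $\pay_i'(v_i,r)=\pay_i(v_i,r)/\gamma$ for all $i$, $v_i$, and $r$.
\end{definition}

\paragraph{Why copies?} At the interim stage, a $\gamma$-copy looks like the original auction run with probability $1/\gamma$. It retains a $1/\gamma$ fraction of the revenue, of the welfare, and of each type's utility, simultaneously on every network. No prior on the network is needed to state this guarantee.

\section{Conversion Result}

\begin{theorem}[\dbic\ to \ddsic]\label{thm:upper}
There are numbers $\gamma_n\leq(1+o(1))\sqrt{\pi n/2}$ with the following property. For every base graph with $n$ agents and all independent priors, every \dbic\ and IIR auction has a \ddsic\ and IR $\gamma_n$-copy. The copy is subsidy-free if the original is.
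\end{theorem}

\paragraph{Discussion.} Giving each agent her interim allocation and payment, whatever the others bid, would satisfy both points of \ddsic. It need not be feasible, since $\sum_i\alpha_i(v_i,r)$ is at most one only on average. Cancelling the sale when this sum is large does not solve the problem, because an agent can influence the sum through her invitations. We therefore look for a bound on the sum that holds for all networks at once.

\medskip
Let $Q_j(v_j)=\Pr[V_j\geq v_j]$. For a finite list of numbers in $[0,1]$, sorted as $x_1\leq\dots\leq x_m$, define
\[
\Phi(x_1,\dots,x_m)=\sum_{j=1}^m\ \prod_{l<j}(1-x_l).
\]
The empty list has value $0$. The value of $\Phi$ cannot decrease when an entry is lowered or a new entry is added. For $B\subseteq N$, write $\Phi_B(v)=\Phi\big((Q_j(v_j))_{j\in B}\big)$.

\begin{lemma}\label{lem:load}
In a \dbic\ auction, $\sum_{j\in B}\alpha_j(v_j,r)\leq\Phi_B(v)$ for all $B$, $v$, and $r$.
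\end{lemma}

\begin{proof}
An agent with $Q_j(v_j)=0$ contributes at most $1$ to the left side and exactly $1$ to the right side, and does not affect the other terms. So we may take $B=\{1,\dots,m\}$ with $x_j=Q_j(v_j)$ and $0<x_1\leq\dots\leq x_m$. Put $\alpha_j=\alpha_j(v_j,r)$ and $y_j=\prod_{l<j}(1-x_l)$. Interim allocations are monotone and there is one item, so for every $l\leq m$,
\[
\sum_{j\leq l}x_j\alpha_j\leq\E\Big[\sum_{j\leq l}g_j(V,r)\one\{V_j\geq v_j\}\Big]\leq1-\prod_{j\leq l}(1-x_j)=\sum_{j\leq l}x_jy_j .
\]
Hence the partial sums $d_l=\sum_{j\leq l}x_j(y_j-\alpha_j)$ are non-negative. Summation by parts gives
\[
\sum_{j\leq m}(y_j-\alpha_j)=\frac{d_m}{x_m}+\sum_{l<m}d_l\Big(\frac1{x_l}-\frac1{x_{l+1}}\Big)\geq0. \qedhere
\]
\end{proof}

The following estimate is derived in the appendix.

\begin{fact}\label{fact:phi}
Let $\Phi_n$ be the value of $\Phi$ on $n$ independent uniform samples from $[0,1]$. For every $\varepsilon>0$, $\Pr[\Phi_n\leq(1+\varepsilon)\sqrt{\pi n/2}]\to1$ as $n\to\infty$.
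\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\kappa\in\{1,\dots,n\}$ to minimize $(\kappa+1)/\Pr[\Phi_n\leq\kappa]$, and let $\gamma_n$ be the minimum. Fact~\ref{fact:phi} gives the stated bound on $\gamma_n$.

Order $N(r)$ by distance from $s$, breaking ties by index, and let $B_i=B_i(r)$ be the set of agents before $i$. Whether $i$ is reachable, and her distance, do not depend on $r_i$. A path from $s$ that uses an edge leaving $i$ is longer than this distance. Therefore $B_i$ does not depend on $r_i$ either.

Call $i\in N(r)$ \emph{admitted} if $\Phi_{B_i}(v)\leq\kappa$, and let $\beta_i(r)=\Pr[\Phi_{B_i}(V)\leq\kappa]$. The variables $Q_j(V_j)$ are independent and satisfy $\Pr[Q_j(V_j)\leq x]\leq x$. By the monotonicity of $\Phi$, we get $\beta_i(r)\geq\Pr[\Phi_n\leq\kappa]=(\kappa+1)/\gamma_n$. For $i\in N(r)$, set
\[
w_i=\frac{\one\{i\text{ is admitted}\}}{\gamma_n\,\beta_i(r)}\leq\frac1{\kappa+1},\qquad
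g_i'(v,r)=w_i\,\alpha_i(v_i,r),\qquad p_i'(v,r)=w_i\,\pay_i(v_i,r).
\]
All other agents get and pay nothing. These functions use only the reports of $N(r)$.

\emph{Feasibility.} If anybody is admitted, let $i$ be the last admitted agent. By Lemma~\ref{lem:load}, the interim allocations of the admitted agents sum to at most $\alpha_i(v_i,r)+\Phi_{B_i}(v)\leq1+\kappa$. So $\sum_jg_j'\leq1$.

\emph{Incentives.} The weight $w_i$ is non-negative and depends on neither $v_i$ nor $r_i$. The utility of $i$ from any report is $w_i$ times her interim utility from that report in the original auction. Hence \dbic\ and IIR of $(g,p)$ give \ddsic\ and IR of $(g',p')$. Non-negative payments stay non-negative.

\emph{Copying.} The expectation of $w_i$ over $V_{-i}$ is $1/\gamma_n$.
\end{proof}

\section{\texorpdfstring{\dbic}{DBIC} Auctions That Are Hard to Copy}\label{sec:hard}

We now construct auctions that match Theorem~\ref{thm:upper}. The item will be offered to about $\sqrt n$ selected agents. An agent has no influence on her own selection, which gives \dbic. However, her invitations decide who is selected along with her. A \ddsic\ auction must then serve her even when she has arranged for all her partners to be high bidders.

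\subsection{Offers to the roots of a polynomial}

An \emph{offer} is a pair $(c,a)$ of a price $c\geq0$ and a probability $a>0$.

\begin{lemma}\label{lem:offer}
Suppose that a rule uses $(r_j)_{j\in N(r)}$ to make offers $(c_i,a_i)$ to some agents of $N(r)$ and to order those agents, so that
\begin{enumerate}
\item[(a)] whether $i$ gets an offer, and its terms, do not depend on $r_i$, and
\item[(b)] $a_i\leq\prod_{j\text{ before }i}\Pr[V_j<c_j]$.
\end{enumerate}
Then there is a \dbic, IR, and subsidy-free auction with $\alpha_i=a_i\one\{v_i\geq c_i\}$ and $\pay_i=c_i\alpha_i$ for the agents with offers, and $\alpha_i=\pay_i=0$ for the others.
\end{lemma}

\begin{proof}
For the first agent $i$ in the order with $v_i\geq c_i$, set $g_i=a_i/\prod_{j\text{ before }i}\Pr[V_j<c_j]$ and $p_i=c_ig_i$. Everybody else gets and pays nothing. This is feasible by (b), and it has the stated interim outcome by independence. Point~1 and IR hold because each agent faces a fixed price. The interim utility of $i$ is $a_i(v_i-c_i)^+$ if she has an offer and $0$ otherwise, which does not depend on $r_i$ by (a).
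\end{proof}

\paragraph{The selection rule.} Let $k\geq2$, let $C$ be a set of at least $k$ agents, and identify them with distinct elements of a prime field $\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most $k-2$. Each $j\in C$ holds a \emph{signal} $f_j\in\mathcal P$. Define
\[
P_f(X)=X^k+\sum_{j\in C}(X-j)f_j(X),
\]
and call $i\in C$ \emph{selected} if $P_f(i)=0$. Since $P_f$ is monic of degree $k$, at most $k$ agents are selected. The value $P_f(i)$ does not depend on $f_i$. Let $\Lambda_i$ be the set of profiles $f_{-i}$ that select $i$. Adding constants to one signal $f_j$, $j\neq i$, moves $P_f(i)$ through all of $\mathbb F_q$, so $\Lambda_i$ contains exactly a $1/q$ fraction of the profiles.

\paragraph{Illustration.} Take $k=2$, $q=5$, $C=\{0,1,2,3\}$, and $f_1=f_2=f_3=0$. Then $P_f=X(X+f_0)$. Agent $0$ is selected whatever her signal is. With $f_0=4$, $3$, or $2$, her partner is agent $1$, $2$, or $3$, respectively.

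\medskip
The next lemma says that, without the signal of $i$, the remaining signals reveal nothing about who else has been selected.

\begin{lemma}\label{lem:hide}
Let $W\subseteq C$ with $|W|\leq k$. Some signal profile selects every agent of $W$. Under the uniform distribution $\nu_W$ on such profiles,
\begin{enumerate}
\item[(a)] if $i\in W$, then $f_{-i}$ is uniform on $\Lambda_i$;
\item[(b)] if $i\in C\setminus W$ and $|W|<k$, then $f_{-i}$ is uniform on $\mathcal P^{C\setminus\{i\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $|W\setminus\{i\}|\leq k-1$. Fix $f_{-i}$. For $j\in W\setminus\{i\}$, the equation $P_f(j)=0$ prescribes the value $f_i(j)$, because $j-i\neq0$. By interpolation, exactly $q^{\,k-1-|W\setminus\{i\}|}$ signals $f_i$ satisfy these equations. This number is positive and does not depend on $f_{-i}$. The only other requirement is $f_{-i}\in\Lambda_i$, which applies in case (a) alone. Existence follows since $\Lambda_i\neq\emptyset$.
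\end{proof}

\paragraph{Signals as invitations.} Given a finite signal set $\mathcal X$ and a number $T\geq1$ of \emph{levels}, take a set $D$ of additional agents with no outgoing edges, called \emph{leaves}. It consists of $T$ disjoint blocks $D_1,\dots,D_T$, each of size $\lceil\log_2(|\mathcal X|+1)\rceil$. The base graph has all edges from $C$ to $D$. Fix injections $e_\ell$ from $\mathcal X$ to the non-empty subsets of $D_\ell$, and let
\[
\enc(\ell,x)=D_1\cup\dots\cup D_{\ell-1}\cup e_\ell(x).
\]
These sets are distinct, and
\begin{equation}\label{eq:nest}
\enc(\ell,x)\subseteq\enc(\ell',x')\qquad\text{for all }\ell<\ell'\text{ and }x,x'\in\mathcal X .
\end{equation}
The signal of $i\in C$ is $x$ if she is reachable and $r_i\cap D=\enc(\ell,x)$ for some $\ell$. Otherwise it is a fixed default.

\subsection{The factor is asymptotically exact}

\begin{theorem}[Tightness]\label{thm:lower}
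Let the valuations be i.i.d.\ with any atomless distribution, and let $\varepsilon>0$. For all large $n$, there are a base graph with $n$ agents and a \dbic, IR, and subsidy-free auction, all of whose \ddsic\ $\gamma$-copies have $\gamma\geq(1-\varepsilon)\sqrt{\pi n/2}$. This holds even if the identities of Definition~\ref{def:copy} are required only for almost every $v_i$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and a positive integer $H$. Limits are taken as $n\to\infty$.

\paragraph{Part 1: the auction.} Let $k=\lceil(1+\delta)\delta\sqrt n\rceil$, and let $q\in[n,2n]$ be prime. Use one level and $\mathcal X=\mathcal P^H$. This requires $O(\sqrt n\log n)$ leaves. The other $n-o(n)$ agents form $C$ and are neighbors of $s$. Their invitations give $H$ signal profiles $f^1,\dots,f^H$. Agent $i\in C$ has \emph{class} $h$ if $h$ is the least index such that $f^h$ selects her. Her class does not depend on $r_i$, and each class has at most $k$ members.

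An agent of class $h$ gets the offer $(c_h,a_h)$, where
\[
\Pr[V_i\geq c_h]=\frac{h\delta}{\sqrt n},\qquad
a_h=\prod_{h'\leq h}\Big(1-\frac{h'\delta}{\sqrt n}\Big)^k\ \longrightarrow\ e^{-(1+\delta)\delta^2h(h+1)/2}.
\]
Ordering the agents by class, and then by index, satisfies Lemma~\ref{lem:offer}. Let $(g',p')$ be a \ddsic\ $\gamma$-copy of the resulting auction.

\paragraph{Part 2: an agent's signal does not affect her allocation in the copy.} Fix $i\in C$ and a network $r$, and let $r^\circ=(\emptyset,r_{-i})$. Point~2 of \ddsic\ gives $u_i'(v,r)\geq u_i'(v,r^\circ)$ for all $v$. The offer to $i$ is the same in both networks, so $U_i'(v_i,r)=U_i'(v_i,r^\circ)$ for almost every $v_i$. Hence $u_i'(v,r)=u_i'(v,r^\circ)$ for almost every $v$.

For fixed $v_{-i}$, equation~\eqref{eq:env} shows that both utilities are differentiable in $v_i$ outside a countable set, with the allocations as derivatives. One lies above the other, so the derivatives agree at every interior point where the functions are equal and differentiable. The prior is atomless, and so
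\begin{equation}\label{eq:same}
g_i'(v,r)=g_i'(v,(\emptyset,r_{-i}))\qquad\text{for almost every }v .
\end{equation}
There are finitely many pairs $(i,r)$, so one null set serves for all of them.

\paragraph{Part 3: selecting the highest bidders.} Let $c_0=\infty$ and $I_h=[c_h,c_{h-1})$, so that $\Pr[V_i\in I_h]=\delta/\sqrt n$. Let $\mu_{i,h}$ be the following distribution of $r_{-i}$. Draw $f^h_{-i}$ uniformly from $\Lambda_i$, draw the other profiles $f^{h'}_{-i}$ uniformly and independently, and encode the signals. Define
\[
\bar g_i(v)=\E_{r_{-i}\sim\mu_{i,h}}\big[g_i'(v,(\emptyset,r_{-i}))\big]\quad\text{if }v_i\in I_h,
\]
and $\bar g_i(v)=0$ if $v_i<c_H$. Under $\mu_{i,h}$, agent $i$ has class $h$ with probability $(1-1/q)^{h-1}$. This distribution does not depend on $v_{-i}$, so the copy property gives
\begin{equation}\label{eq:demand}
\sum_{i\in C}\E[\bar g_i(V)]\geq|C|\sum_{h=1}^H\frac{\delta}{\sqrt n}\Big(1-\frac1q\Big)^{H}\frac{a_h}{\gamma}
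=(1-o(1))\frac{\sqrt n}{\gamma}\,\delta\sum_{h=1}^Ha_h .
\end{equation}

Next let $W_h(v)=\{i\in C:v_i\in I_h\}$, and call $v$ \emph{typical} if $|W_h(v)|<k$ for every $h$. By the Chernoff bound, $V$ is typical except with probability at most $He^{-\delta^3\sqrt n/3}$. Fix a typical $v$ that satisfies~\eqref{eq:same}. Draw $f^h\sim\nu_{W_h(v)}$ independently for $h=1,\dots,H$, and let $r$ encode these signals. The sets $W_h(v)$ are disjoint. By Lemma~\ref{lem:hide}, for each $i\in W_h(v)$ the profile $r_{-i}$ has exactly the distribution $\mu_{i,h}$. So $\bar g_i(v)=\E_r[g_i'(v,r)]$ for every such $i$, with the same random network $r$ for all of them. Feasibility gives $\sum_{i\in C}\bar g_i(v)\leq1$.

For any other $v$, the sum is at most $n$. The left side of~\eqref{eq:demand} is therefore at most $1+o(1)$, and
\[
\frac{\gamma}{\sqrt n}\geq(1-o(1))\,\delta\sum_{h=1}^He^{-(1+\delta)\delta^2h(h+1)/2}
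\geq(1-o(1))\int_{2\delta}^{(H+2)\delta}e^{-(1+\delta)y^2/2}\,dy .
\]
For small $\delta$ and then large $H$, the integral exceeds $(1-\varepsilon/2)\sqrt{\pi/2}$.
\end{proof}

\subsection{Approximating only the utilities}\label{sec:robust}

Part~2 above used exact equality of interim utilities. A seller might instead change the allocation freely and compensate the agents in cash. We show that a factor of order $\sqrt n$ is still lost, unless she accepts a deficit.

\begin{theorem}\label{thm:robust}
For every $k\geq2$, there are a base graph with $n=k^2+O(k\log k)$ agents, an i.i.d.\ prior with support $[0,1]$, and a \dbic, IR, and subsidy-free auction with the following property. For every \ddsic\ and IIR auction $(g',p')$ with non-negative expected revenue on each network, there are $i$ and $r$ such that
\[
U_i(v_i,r)\geq\frac18\quad\text{and}\quad U_i'(v_i,r)\leq\frac9k\qquad\text{for all }v_i\in[3/4,1].
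\]
\end{theorem}

We first define a random network, which is used again in \S\ref{sec:poly}. Let $|C|=k^2$, let $q\in[k^2,2k^2]$ be prime, and use $T$ levels with $\mathcal X=\mathcal P$. Below, $S$ and $S'$ denote $k$-element subsets of $C$. Under the distribution $\rho_S$, we draw $f\sim\nu_S$ and independent uniform levels $\ell_i\in\{1,\dots,T\}$, and set $r_i\cap D=\enc(\ell_i,f_i)$ for $i\in C$. Any other edges are held fixed. The selected set is exactly $S$. We write $\E_S$ for the expectation under $\rho_S$. The distribution $\rho$ first draws $S$ uniformly and then samples from $\rho_S$. It selects each agent with probability $1/k$.

\begin{lemma}\label{lem:couple}
\begin{enumerate}
\item[(a)] Let $Y(r)$ be non-decreasing in $r_i$ under inclusion. If $i\in S\cap S'$ and $\ell<\ell'$, then $\E_S[Y\mid\ell_i=\ell]\leq\E_{S'}[Y\mid\ell_i=\ell']$.
\item[(b)] Let $A\subseteq C$, and let $Y_i(r)\geq0$ satisfy $\sum_{i\in A}Y_i(r)\leq1$ for every $r$. Then
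\[
\sum_{i\in A}\min_{S\ni i}\E_S[Y_i]\leq\lceil|A|/k\rceil .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:hide}(a), $r_{-i}$ has the same distribution on both sides. Couple the two networks so that they agree outside $r_i$, and apply~\eqref{eq:nest}.

(b) Split $A$ into $\lceil|A|/k\rceil$ parts of size at most $k$, and extend each part to a $k$-element set $S$. The numbers $\E_S[Y_i]$ within that part sum to at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take $T=3$, and let the agents of $C$ be the neighbors of $s$. There are $O(k\log k)$ leaves. Each agent is independently \emph{active} with probability $1/k$. Her valuation is uniform on $(0,1]$ if she is active, and $0$ otherwise. Every selected agent gets the offer $(1/2,1/2)$. Lemma~\ref{lem:offer} applies because $(1-\frac1{2k})^k\geq\frac12$. A selected agent with $v_i\geq3/4$ has $U_i\geq1/8$.

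Now consider $(g',p')$. Let $A$ be the set of active agents. For $i\in C$, define
\[
M_i^A(r)=\E[u_i'((1,V_{-i}),r)\mid A],\qquad Z_i^A(r)=\E[u_i'((0,V_{-i}),r)\mid A].
\]
Both depend on $A$ only through $A\setminus\{i\}$, and both are non-decreasing in $r_i$ by \ddsic. For $i\in A$, equation~\eqref{eq:env} shows that $Y_i^A:=M_i^A-Z_i^A$ equals $\E[g_i'(V,r)\mid A]$. Hence these functions are non-negative and sum to at most one. Put
\[
\Delta_i^A=\E_\rho[M_i^A\mid i\in S,\ \ell_i=1]-\E_\rho[Z_i^A\mid i\in S,\ \ell_i=3].
\]
Let $i\in A\cap C$ and $S'\ni i$. Applying Lemma~\ref{lem:couple}(a) to $M_i^A$ at levels $1,2$ and to $Z_i^A$ at levels $2,3$ gives
\[
\Delta_i^A\leq\E_{S'}[Y_i^A\mid\ell_i=2]\leq3\,\E_{S'}[Y_i^A].
\]
By Lemma~\ref{lem:couple}(b), $\sum_{i\in A\cap C}\Delta_i^A\leq3\lceil|A\cap C|/k\rceil$. The right side has expectation at most $6$. Also, $\Delta_i^A$ is independent of the event $i\in A$, which has probability $1/k$. Taking expectations over $A$, we obtain
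\begin{equation}\label{eq:spread}
\sum_{i\in C}(\bar M_i-\bar Z_i)\leq6k,
\end{equation}
where $\bar M_i=\E_\rho[U_i'(1,r)\mid i\in S,\ \ell_i=1]$ and $\bar Z_i=\E_\rho[U_i'(0,r)\mid i\in S,\ \ell_i=3]$.

On each network, the expected revenue and the agents' expected utilities add up to the expected welfare, which is at most $1$. The revenue is non-negative, and $U_j'(v_j,r)\geq U_j'(0,r)\geq0$ for all $j$. So $\sum_{i\in C}U_i'(0,r)\leq1$ for every $r$. The event $\{i\in S,\ \ell_i=3\}$ has probability $1/(3k)$, and therefore $\sum_{i\in C}\bar Z_i\leq3k$.

With~\eqref{eq:spread}, this gives $\sum_{i\in C}\bar M_i\leq9k$. Since $|C|=k^2$, some agent $i$ has $U_i'(1,r)\leq9/k$ on a network where she is selected. The claim follows because $U_i'$ is non-decreasing in $v_i$.
\end{proof}

\section{Uncertain Networks and Optimal Auctions}

We now compare optimal revenues. As in the experiments of~\cite{bddn}, the seller has a prior on the network, independent of the valuations. This prior enters only her objective. The incentive constraints remain those of Definition~\ref{def:ic}.

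\subsection{Optimal auctions for two i.i.d.\ agents}

\begin{theorem}\label{thm:two}
Let the base graph be $s\to1\to2$, let the edge $1\to2$ be present with probability $1/2$, and let the valuations be i.i.d.\ uniform on $[0,1]$. Among all IIR auctions, including those that randomize or pay subsidies, the optimal expected revenue is
\[
\frac{253}{768}\approx0.3294\ \text{ under \dbic},\qquad
\frac{2\sqrt2}{3}-\frac58\approx0.3178\ \text{ under \ddsic}.
\]
\end{theorem}

\begin{proof}
Let $\varphi(y)=2y-1$ be the virtual valuation. When agent $1$ is alone, let $a(v_1)$ be her allocation and $z_0$ the utility of her type $0$. When both agents are present, let $g_1,g_2$ be the allocations and $z(v_2)$ the utility of type $0$ of agent $1$. By~\eqref{eq:env} and IIR of agent~$2$, the revenue $\mathrm{Rev}$ satisfies
\[
2\,\mathrm{Rev}\leq\int_0^1\varphi a-z_0+\E\big[\varphi(V_1)g_1+\varphi(V_2)g_2-z(V_2)\big].
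\]
The gain from forwarding at $v_1=1$ is $\sigma(v_2)=z(v_2)+\int_0^1g_1(y,v_2)\,dy-z_0-\int_0^1a$.

Let $\lambda:[0,1]\to[0,1]$ have mean $\bar\lambda$. IIR gives $z_0\geq0$. Under \ddsic\ we have $\sigma\geq0$ and $z\geq z_0$ pointwise, so $\E[\lambda\sigma]\geq0$ and $\E[(1-\lambda)z]\geq0$. Under \dbic, these two inequalities hold for every constant $\lambda$. In either case, we add $\E[\lambda\sigma]$ to the bound, drop the terms $-(1+\bar\lambda)z_0$ and $-\E[(1-\lambda)z]$, and maximize pointwise. This yields
\begin{equation}\label{eq:dual}
2\,\mathrm{Rev}\leq\int_0^1(\varphi-\bar\lambda)^++\E\max\{0,\ \varphi(V_1)+\lambda(V_2),\ \varphi(V_2)\}.
\end{equation}

Consider auctions of the following form. Agent $1$ faces a price $c$ when alone, and a price $c(v_2)$ when agent $2$ is present. If she does not buy, agent $2$ wins provided $v_2\geq1/2$, and pays her threshold bid. Losers pay nothing. Such an auction attains~\eqref{eq:dual} if it maximizes pointwise and has $\E[\lambda\sigma]=0$, where now $\sigma(v_2)=c-c(v_2)$.

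\emph{Case 1: \dbic.} Take $\lambda=1/8$, $c=9/16$, and $c(v_2)=\max\{1/2,v_2\}-1/16$. The allocation is monotone and maximizes pointwise. We have $\E[c(V_2)]=c$, so $\E[\lambda\sigma]=0$. Jensen's inequality gives $\E[(v_1-c(V_2))^+]\geq(v_1-c)^+$, so the auction is \dbic. With both agents present, its virtual surplus is $1/16^2$ below the optimum of $5/12$. Hence
\[
2\,\mathrm{Rev}=\frac{63}{256}+\frac5{12}-\frac1{256}=\frac{253}{384}.
\]

\emph{Case 2: \ddsic.} Take $c=2-\sqrt2$, $\lambda(v_2)=2(v_2-c)^+$, and $c(v_2)=\min\{c,\max\{1/2,v_2\}\}$. Then $0\leq\lambda\leq1$ and $\bar\lambda=(1-c)^2=\varphi(c)$. The allocation is monotone and maximizes pointwise, and $\sigma=0$ wherever $\lambda>0$. Forwarding never raises the price, so the auction is \ddsic. With both agents present, the loss of virtual surplus is $\iint_{c<v_1<v_2<1}2(v_2-v_1)\,dv_1dv_2=(1-c)^3/3$. Hence
\[
2\,\mathrm{Rev}=c(1-c)+\frac5{12}-\frac{(1-c)^3}{3}=\frac{4\sqrt2}{3}-\frac54. \qedhere
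\]
\end{proof}

The two auctions reward an invitation differently. The Bayesian one gives the referrer a fixed discount of $1/16$ against her invitee. The dominant-strategy one must let her keep her original price, however high the invitee bids.

\subsection{A polynomial gap for subsidy-free auctions}\label{sec:poly}

The instances of \S\ref{sec:hard} do not directly give a revenue gap, because the seller can ignore the selection rule and sell to anybody. We now choose a network prior that makes this costly. Unselected agents may lead to much more valuable bidders, and an offer to such an agent must remain open after she has invited them.

\begin{theorem}\label{thm:revenue}
For every $k\geq2$, there are a base graph with $n=k^5+O(k^2\log k)$ agents, independent bounded valuations, and a prior on the network with the following property. Some \dbic, IR, and subsidy-free auction has positive expected revenue that is at least $k/40$ times the expected welfare, and hence the expected revenue, of every \ddsic, IIR, and subsidy-free auction.
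\end{theorem}

\begin{proof}
We describe the instance, give the \dbic\ auction, and then bound every \ddsic\ auction.

\paragraph{Part 1: the instance.} There are $K=k^3$ \emph{stages} $C_1,\dots,C_K$. Each is a separate set of $k^2$ agents with its own selection rule, as in \S\ref{sec:robust}, with $T=k$ levels. All stages share one set $D$ of $O(k^2\log k)$ leaves, whose valuations are $0$. The base graph has all edges from $s$ to $C_1$, from $C_t$ to $C_{t+1}$ for $t<K$, and from each $C_t$ to $D$. An agent of $C_t$ is independently active with probability $1/k$. Her valuation is then uniform on $(0,k^t]$, and it is $0$ otherwise.

Independently for each stage $t$, draw the edges from $C_t$ to $D$ according to $\rho$, and let $S_t$ be the $k$-element set used in this draw. Then draw a \emph{bridge} $b_t$ uniformly from $C_t\setminus S_t$. The network $r^t$ has these edges to $D$, together with all edges from $b_j$ to $C_{j+1}$ for $j<t$, and no other edges between stages. Exactly the first $t$ stages are reachable in $r^t$. The true network is $r^t$ with probability $\eta k^{-t}$, where $\eta=(\sum_{t=1}^Kk^{-t})^{-1}$.

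\paragraph{Part 2: the \dbic\ auction.} On an arbitrary network, call a reachable agent of $C_t$ a \emph{candidate} if she is selected and no \emph{other} reachable agent of $C_t$ has an edge to the next stage. Find the first stage $t$ that has a candidate, if there is one, and make the offer $(k^t/2,1/2)$ to its candidates.

The invitations of $i\in C_t$ affect neither her own candidacy nor that of any agent in an earlier stage. There are at most $k$ offers, and each price is met with probability $1/(2k)$. So Lemma~\ref{lem:offer} applies.

In $r^t$, a stage $j<t$ has no candidate, since $b_j$ is unselected and has edges to the next stage. The offers go to $S_t$ and earn $k\cdot\frac1{2k}\cdot\frac12\cdot\frac{k^t}2=k^t/8$. The expected revenue is therefore $\eta K/8=\eta k^3/8$.

\paragraph{Part 3: the \ddsic\ bound.} Let $(g,p)$ be \ddsic, IIR, and subsidy-free. The utility of type $0$ is non-positive and has non-negative expectation, so it is zero almost surely. Let $A$ be the active set. Put $Y_i^A(r)=\E[g_i(V,r)\mid A]$ for $i\in A$, and $Y_i^A=0$ otherwise. Then $\sum_iY_i^A(r)\leq1$. For $i\in A\cap C_t$, equation~\eqref{eq:env} gives
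\[
Y_i^A(r)=k^{-t}\,\E[u_i((k^t,V_{-i}),r)\mid A].
\]
So every $Y_i^A$ is non-decreasing in $r_i$.

On $r^t$, the agents outside $C_t$ contribute at most $k^{t-1}$ to the welfare. The expected welfare is therefore at most
\begin{equation}\label{eq:split}
\eta\Big(\frac Kk+\sum_{t=1}^K\E\sum_{i\in C_t\setminus S_t}Y_i^A(r^t)+\sum_{t=1}^K\E\sum_{i\in S_t}Y_i^A(r^t)\Big).
\end{equation}

\emph{Unselected agents.} For $t<K$, if $b_t$ drops her edges to $C_{t+1}$ from $r^K$, the reachable part becomes that of $r^t$. Hence
\[
\sum_{t=1}^KY_{b_t}^A(r^t)\leq\sum_{t=1}^KY_{b_t}^A(r^K)\leq1 .
\]
Given $A$, $r^t$, and $S_t$, the bridge $b_t$ is uniform on the $k^2-k$ agents of $C_t\setminus S_t$. Taking expectations shows that the middle term in the parentheses of~\eqref{eq:split} is at most $k^2$.

\emph{Selected agents.} Fix $t$, $A$, and the random choices of all the other stages. Let $i\in S\cap S'$. Apply Lemma~\ref{lem:couple}(a) to the levels $\ell$ and $\ell+1$ for each $\ell<k$, and use $Y_i^A\leq1$ at level $k$. Averaging over the level of $i$ gives $\E_S[Y_i^A]\leq\E_{S'}[Y_i^A]+1/k$. Each agent is selected with probability $1/k$, so Lemma~\ref{lem:couple}(b) yields
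\[
\E_\rho\sum_{i\in S_t}Y_i^A(r^t)\leq\frac1k\sum_{i\in A\cap C_t}\Big(\min_{S'\ni i}\E_{S'}[Y_i^A]+\frac1k\Big)
\leq\frac1k\Big(1+\frac{2|A\cap C_t|}{k}\Big).
\]
Since $\E|A\cap C_t|=k$, this bound has expectation $3/k$. The last term in the parentheses of~\eqref{eq:split} is thus at most $3K/k=3k^2$.

The expected welfare is at most $5\eta k^2$, and by IIR so is the expected revenue. Comparing with $\eta k^3/8$ proves the theorem.
\end{proof}

\section{Summary and Plans of Extension}

Forwarding constraints break the equivalence of Bayesian and dominant-strategy single-item auctions with independent valuations. The worst-case cost of copying an interim outcome is $(1+o(1))\sqrt{\pi n/2}$. The cost of approximating interim utilities without an expected deficit is of the same order.

Our revenue bounds are not tight. For subsidy-free IIR auctions, Theorems~\ref{thm:upper} and~\ref{thm:revenue} place the worst-case ratio of optimal revenues between $\Omega(n^{1/5})$ and $O(\sqrt n)$. When subsidies are allowed, the upper bound still holds, but our only lower bound is the ratio of about $1.037$ in Theorem~\ref{thm:two}. The proof of Theorem~\ref{thm:revenue} does not extend to that case, since the seller could pay a bridge to give up her offer. We leave both rates open. It would also be useful to know whether the revenue gap stays bounded when the edges are present independently.

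\appendix
\section*{Appendix}
\section{Derivation of Fact~\ref{fact:phi}}

Let $\xi_1\leq\dots\leq\xi_n$ be the sorted samples, and fix $\delta\in(0,1)$. The event $\xi_l<(1-\delta)l/n$ says that a binomial variable with mean $(1-\delta)l$ is at least $l$. By the Chernoff bound, its probability is at most
\[
\exp\big(l(\delta+\ln(1-\delta))\big)\leq e^{-\delta^2l/2}.
\]
The sum of these bounds over $l\geq n^{1/4}$ tends to zero. So, with probability tending to one, $\xi_l\geq(1-\delta)l/n$ for all $l\geq n^{1/4}$.

The positive integers below $n^{1/4}$ sum to at most $\sqrt n$. On the event above, for every $j\leq n$,
\[
\sum_{l\leq j}\xi_l\geq\frac{(1-\delta)j^2}{2n}-\frac1{\sqrt n}.
\]
Using $1-x\leq e^{-x}$ and comparing the sum with an integral, we get
\[
\Phi_n\leq e^{1/\sqrt n}\sum_{j\geq0}e^{-(1-\delta)j^2/(2n)}\leq e^{1/\sqrt n}\Big(1+\sqrt{\frac{\pi n}{2(1-\delta)}}\Big).
\]
For small $\delta$ and large $n$, this is at most $(1+\varepsilon)\sqrt{\pi n/2}$.

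\end{document}
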